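# Independent Poisson Point Sets in the Plane Match Perfectly with Bounded Conformal Distortion

Claude

*Autonomous unpublished manuscript*

We ask whether a bound on conformal distortion can, without descriptors, rule out a match between unrelated sets of point features. We model the features as two independent homogeneous Poisson processes in the plane and allow all $K$-quasiconformal deformations. We prove that there is a universal threshold $1<K_c<\infty$. For $K>K_c$, almost surely a single deformation maps the first set exactly onto the second, leaving no point unmatched on either side. For $K<K_c$, almost surely none does. We also prove a finite version: two independent uniform samples of $n$ points on the square torus, with $n$ a power of four, match perfectly with probability tending to one, with a distortion bound independent of $n$.

Additional Key Words and Phrases: feature correspondence, quasiconformal maps, Poisson process, multi-scale analysis

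## 1. INTRODUCTION

Geometric verification rests on the belief that many pairs of points are not aligned by one plausible deformation by accident. For low-dimensional models this is easy to justify. Almost surely, no invertible affine map aligns more than three pairs from two independent Poisson processes.

Lipman et al. [2014] replaced such models by the deformations of conformal distortion at most $K$, and sought the largest set of candidate pairs that one of them aligns exactly. Their premise is that this much larger space is still rigid enough to expose false matches. In their method, however, the candidates have already been selected by descriptors.

We ask how much the geometry does by itself. Let every pair be a candidate, and let the feature sets be independent Poisson processes $X,Y$. Let $\mathcal F_K$ consist of all $K$-quasiconformal homeomorphisms, with no fixed mesh. Can we solve

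$$\Phi(X)=Y,\qquad \Phi\in\mathcal F_K\,?\tag{1}$$

There are good reasons to expect not. Each set contains arbitrarily large holes, arbitrarily close pairs, and arbitrarily many points packed along a segment. These cannot all be removed with bounded distortion, so they need counterparts in the right places in the other set. The numbers of points must also agree exactly in every region.

We show that (1) is nevertheless almost surely solvable once $K$ exceeds an absolute constant. In particular, the random Riemann surface $\mathbb C\setminus X$ has a deterministic quasiconformal type.

The proof has three ingredients:

a) We equalize the point counts outside a sparse set of defects, while preserving conditional independence.

b) We show that bounded distortion can reduce the logarithmic rarity of a defect by any prescribed factor, up to a term proportional to its area. Acceptable counterparts of a defect are therefore far more common than the defect itself.

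c) We assign counterparts to the defects of both sets, from coarse scales to fine, with summable additional distortion.

## 2. PREVIOUS WORK

### 2.1 Matching random sets.

Following questions of Abért and Benjamini, Peled [2010] studied rough isometries between Poisson processes on the line. Basu and Sly [2014] proved that they exist almost surely. Basu et al. [2018] extended the multi-scale method to Lipschitz embeddings of planar random fields, and the rough isometry of planar Poisson processes is announced in [Basu et al. 2014]. A rough isometry may merge points and ignores small distances. Problem (1) asks for a bijection realized by a homeomorphism, and so is sensitive to both counts and near-collisions.

For bijections that control all distances, Benjamini et al. [2026] showed that two $n$-point samples of an interval need distortion $n^{2/3}$, up to logarithmic factors. Negative results are also known for quasi-isometries between random subsets of products of trees [Li et al. 2026] and for quasisymmetries between independent Brownian spheres [Miller and Tian 2026]. Quasiconformal equivalence of deterministic discrete sets is studied in [Fujino 2014]. We know of no earlier result on (1).

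### 2.2 Techniques.

Recursive equalization of counts goes back to [Ajtai et al. 1984]. It cannot always be done with bounded distortion [Burago and Kleiner 1998; McMullen 1998]. Our stretching map is a variant of the one in [Basu et al. 2014], where its dyadic compositions are also analyzed by martingales.

Placing rare blocks on abundant partners, and gaining probability from many possible shifts, are ideas of [Basu and Sly 2014]. Our recursion (5) resembles that of [Derrida and Retaux 2014]. Combining holomorphic dependence with Harnack's inequality is the method of [Astala 1994]. We use it to turn a map that compresses a point set into one that spreads it.

## 3. APPROACH

An orientation-preserving homeomorphism is *$K$-quasiconformal* if it lies in $W^{1,2}_{\rm loc}$ and the singular values of its derivative satisfy $\sigma_{\max}\le K\sigma_{\min}$ almost everywhere.

**THEOREM 1.** *There is a constant $1<K_c<\infty$ with the following property. Let $X,Y$ be independent homogeneous Poisson processes in the plane, of any positive intensities. Then (1) has a solution with probability one if $K>K_c$, and with probability zero if $K<K_c$.*

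**THEOREM 2.** *There is an absolute constant $K$ with the following property. Let $X,Y$ be independent samples of $n$ i.i.d. uniform points on the square flat torus. With probability tending to one as $n\to\infty$ through powers of four, some $K$-quasiconformal homeomorphism of the torus maps $X$ onto $Y$.*

This section describes the constructions. All proofs are in the Appendix.

We put $\gamma=10^{-4}$ and choose parameters in the order

$$A,\quad \alpha=1/(100A),\quad \Lambda,\quad \ell_0,\quad M,\quad W,\quad k.$$

Each of them except $\alpha$ is an integer that is large in terms of the earlier ones, and $M$ is a power of four. The letters $C,c$ denote positive constants independent of these parameters. *Bounded distortion* means bounded in terms of the parameters alone. We write $|\cdot|$ for area, and $aD$ for the concentric dilate of a disc $D$.

We use two standard facts [Astala et al. 2009].

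**(Q1)** The $K$-quasiconformal maps of the plane fixing $0$ and $1$ form a compact family, which shrinks to the identity as $K\to1$. Hence, if $|q-p|\le at$, then $f(B(p,t))$ contains the disc of radius $c(K,a)|f(q)-f(p)|$ about $f(p)$.

**(Q2)** Let $|\nu|\le1$ be supported in a disc $D$. For $|\lambda|<1$ there is a unique quasiconformal $f_\lambda(z)=z+O(1/z)$ with Beltrami coefficient $\lambda\nu$, and $f_\lambda(z)$ is holomorphic in $\lambda$. By the area theorem, $|f_\lambda(aD)|\le|aD|$ for $a\ge1$. Outside $25D$ we have $|f_\lambda'-1|\le1/100$ and $|f_\lambda(z)-z|\le\operatorname{radius}(D)/10$.

We also use two elementary ways of moving points.

**(M1)** Moving each point $p$ by at most $t_p/5$, where $t_p$ is at most its nearest-neighbor distance, extends to a $2$-bi-Lipschitz map supported in the discs $B(p,t_p/2)$.

**(M2)** A bijection between $\sigma$-separated sets with displacement at most $d$ extends to a $C(d/\sigma)$-bi-Lipschitz map supported within $\sigma$ of the segments travelled (cf. [Navas 2016]). To see this, first perturb the moving points away from all targets. Then slide each along a thin tube that detours around the other points, using boundedly many rounds of disjoint tubes.

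### 3.1 Equalizing the counts

We work on the torus of side $2^m$ with $n=M4^m$ points. The *root* is the square $[0,2^m]^2$. Bisecting it alternately in the two directions produces a binary tree of *nodes*, whose leaves are the unit *cells*. Put $n_Q=M|Q|$, and let $\operatorname{side}Q$ be the longer side of $Q$.

**Stretching.** On $[-1,1]\times[0,1]$ define coordinates $(u,r)$, with $0<r\le1$, by

$$y=r-x^2(1-r)/r,\qquad u=x+x^3/(3r^2).$$

Then $dx\,dy=du\,dr$. The rectangle becomes $\{|u|\le\omega(r)\}$, where $\omega(r)$ is the value of $u$ at $x=\min(1,r/\sqrt{1-r})$. The function $\omega$ is comparable to $r$ and is smooth apart from one corner. The derivatives of order $d$ of the coordinate change and of its inverse are $O(r^{1-d})$.

For $|\delta|<1$ let

$$\psi_\delta(u,r)=\big(u+\delta(\omega(r)-|u|),\,r\big),$$

and extend it by reflection to the square $[-1,1]\times[0,2]$. This map fixes the boundary and has Jacobian $1\pm\delta$ on the two sides of the *cut* $x=0$. It is bi-Lipschitz, uniformly for $\delta$ in compact subsets of $(-1,1)$. For $|\delta|\le1/2$ the chain rule gives

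$$\|D\psi_\delta-I\|\le C|\delta|,\qquad \|D^2\psi_\delta\|\le C|\delta|/\operatorname{dist}(\cdot,\Sigma),\tag{2}$$

where $\Sigma$ is a fixed finite union of smooth arcs that includes the cut. We transfer $\psi_\delta$ affinely to each node.

**Splitting.** After a vertical translation of each sample, the root has $n-1$ uniform *interior points* and one *edge point*, uniform on its bottom side.

Suppose a node $Q$ that is not a cell owns $n_Q-1$ interior points and one edge point. Let $\delta_Q$ be the median of $u/\omega(r)$ over the interior points, and replace all points by their preimages under $\psi_Q=\psi_{\delta_Q}$. The median point lands on the cut. We give it to the child that does not inherit the edge point of $Q$.

For a uniform point, $u/\omega(r)$ is uniform on $(-1,1)$ and independent of $r$. This has three consequences.

- The density of $\delta_Q$ is at most $\sqrt{n_Q}\,(1-\delta^2)^{n_Q/2-1}$.
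- Given $\delta_Q$, the interior points of each child are again i.i.d. uniform.
- The new edge point is independent of them, with density comparable to the distance from the ends of the cut. Conditioned to lie on a subsegment, its density is at most $C$ times the uniform one, and at least $c$ times the uniform one on the middle half.

**Stopping.** For $Q\subseteq R$ let $g_{R,Q}=\psi_R\circ\dots\circ\psi_{\operatorname{parent}(Q)}$. The root is the *restart* of generation $0$. The restarts that follow a restart $R$ are the maximal nodes $Q\subsetneq R$ for which

$$|\delta_{\operatorname{parent}(Q)}|>c_0\quad\text{or}\quad\|Dg_{R,Q}-I\|_{L^\infty(Q)}>1/10,$$

where $c_0$ is a small absolute constant.

For an interior point $p$ of $Q$, let $d_p$ be its distance to $\partial Q$ and the other interior points. For the edge point, let $d_p$ be its distance to $\mathbb Z^2$. Put $H(Q)=\sum_p\log^+\big(1/(\sqrt M d_p)\big)$.

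A node is *stopped*, and is not split, in any of these cases:

- it is a restart of generation $k$;
- it is not a cell and $1-\delta_Q^2\le e^{-k}$;
- it is a cell and $H(Q)>1000W$.

The cells of a stopped node $Q$ are *bad*, and each has weight $w=W+H(Q)/(1000|Q|)$. The other cells are *good* and have weight $0$. Weights of sets are sums over cells. The composition of all the maps $\psi_Q$ that are used is $C(k)$-bi-Lipschitz, since each generation of restarts contributes a bounded factor.

**Tidying.** In a good cell every $d_p$ is at least $\varepsilon=e^{-1000W}/\sqrt M$. Push each edge point lying between two good cells a distance $\varepsilon/5$ into its owner. Call a good cell *regular* if it touches no bad cell. In each regular cell, use (M2) to move the points to the centered grid of spacing $1/\sqrt M$.

We call the result $X^*$. It is the image of $X$ under a map of bounded distortion that fixes the origin.

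The *state* of a node records the numbers $\delta$ of its strict ancestors and the side on which its edge point lies. If a strict ancestor is stopped, it also records that ancestor's contents. Given their states, disjoint nodes have independent contents.

**LEMMA 3.** *There is a function $V(Q)\ge0$ of the state of $Q$, vanishing at the root, for which the following hold conditionally on that state. Here $Q',Q''$ are the children of $Q$.*

*(a) $\mathbb E\,e^{V(Q')+V(Q'')}\le(1+e^{-c\sqrt{n_Q}})\,e^{V(Q)}$.*

*(b) If $Q$ is a cell, then $\mathbb E\,e^{20w(Q)}\le2e^{V(Q)}$.*

*(c) If $V(Q)<W|Q|$, then no strict ancestor of $Q$ is stopped, and $V(Q')+V(Q'')\le V(Q)$ with probability at least $1-e^{-c\sqrt{n_Q}}$.*

A node is *quiet* if $V\le1$, and a split is *normal* if $V(Q')+V(Q'')\le V(Q)$. Iterating (a) gives

$$\mathbb E\big[e^{V(B)}\mid\text{state of }Q\big]\le2e^{V(Q)}\qquad(B\subseteq Q).\tag{3}$$

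### 3.2 Spreading crowded points

For a point $p$ of a finite planar set, let $t_p$ be the smaller of $1$ and its nearest-neighbor distance. Its *energy* is $e(p)=\log(1/t_p)$. We write $e(D)$ for the total energy of the points in $D$.

**LEMMA 4.** *For each $a\ge1$ there are $K_0$ and $c_1>0$ with the following property. Let $D$ be a disc of radius $r\ge1$ such that $200D$ contains at most $\mu r^2$ points, where $\mu\ge1$, and $e(200D)\le a\,e(D)$. Then some $K_0$-quasiconformal map, equal to the identity outside $100D$, lowers the total energy by at least $c_1e(D)-C(a,\mu)r^2$.*

### 3.3 Blocks, templates and copies

Define

$$\ell_i=(1+\alpha)^i\ell_0,\qquad L_0=1,\qquad L_{i+1}=2^{\lceil\alpha\ell_i\rceil}L_i,\qquad b_i=(L_{i+1}/L_i)^{1/200}.$$

For large $\ell_0$ and then large $M$ we have, for all $i$,

$$e^{12\gamma\alpha\ell_i}\le b_i^{1/2},\qquad 2(L_{i+1}/L_i)^2e^{-c\sqrt M L_i}\le e^{-b_i}.\tag{4}$$

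An *$i$-block* is a dyadic square of side $L_i$. Its *sub-blocks* are the $(i-1)$-blocks in it, and its *parent* is the $(i+1)$-block containing it. For $i\ge1$, its *patches* are its dyadic subsquares of side $2^{-14}L_i$.

The definitions below are recursive in the level. Patches will be classified as *rich* or *poor*. The *load* of a cell is $h=w$. An $i$-block is *bad* if $h>\ell_i$, and *good* otherwise. An $(i+1)$-block $B$ with $d(B)$ poor patches has load

$$h(B)=\sum_{\text{bad sub-blocks }B'}\big(h(B')-\alpha\ell_i\big)+(A+2)\,\ell_{i+1}\,d(B).\tag{5}$$

A bad $i$-block is *light* if $h\le(1+2\alpha)\ell_i$. A good block has no poor patch and at most one bad sub-block, which must be light. A block contained in a stopped node is bad and is not light.

**Closed sets.** Let $P$ be a union of cells. A cell is *settled* by $P$ if it belongs to $P$. A larger block or a patch is settled if its distance from $P$ is at most three times its side. We call $P$ *$j$-closed* if:

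- for $i<j$, every bad $i$-block within $L_{i+1}/100$ of $P$ is settled;
- for $1\le i\le j$, all bad sub-blocks and poor patches of a settled bad $i$-block are settled.

Unions of $j$-closed sets are $j$-closed.

**Templates.** The *halo* of a stopped node $Q$ consists of the cells within $3\Lambda\operatorname{side}Q$ of it. The *core* of a bad cell is the halo of its stopped node. The core of a larger bad block consists of the cores of its bad sub-blocks and one central cell, called a *marker*, from each poor patch.

A core always contains a cell of its block. The core of an $i$-block lies within $4\Lambda L_i$ of that block, unless the block is strictly contained in a stopped node.

Take between one and four light $j$-blocks, the *seeds*. Assume that their union has diameter at most $b_j^{150}L_j$ and that no other bad $j$-block is within $b_jL_j$ of it. Let $S_j$ be the union of their cores. For $i=j-1,\dots,0$, form $S_i$ by adding to $S_{i+1}$ the core of every bad $i$-block that is joined to $S_{i+1}$ by a chain of bad $i$-blocks with gaps at most $L_{i+1}/50$. The seeds and all these blocks are the *members*.

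The set $P=S_0$, together with its *content* $X^*\cap P$, is a *$j$-template*. We round the points of the non-regular cells to a grid of mesh $2^{-\lceil Cw(P)\rceil}$. By (M1) this costs bounded distortion.

**Copies.** The *components at threshold $t$* of a union of cells are obtained by linking cells at distance at most $t$. The *$i$-clusters* of $P$ are its components at threshold $100L_i$. The *zone* $Z_i(U)$ consists of the $i$-blocks within $4L_i$ of $U$.

For an $i$-cluster $U$ and $s\in\mathbb Z^2$ we define an event $\mathcal E_i(U,s)$ about a second configuration $Y$. It depends only on the zone $Z_i(U+s)$.

The event $\mathcal E_0(U,s)$ requires two things:

- Every bad cell of the zone lies in $U+s$, together with its eight neighbors.
- Some $K_1$-quasiconformal map, equal to translation by $s$ outside $U$, takes the content of $U$ onto $Y^*\cap(U+s)$. The constant $K_1$ is fixed in Lemma 8.

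The event $\mathcal E_{i+1}(U,s)$ requires that every *far* patch of the zone is rich. Here a patch is far if its distance from $U+s$ exceeds twice its side. It also requires the existence of shifts $\sigma(\Gamma)\in\mathbb Z^2$, one for each component $\Gamma$ of $U$ at threshold $L_{i+1}/100$, such that:

- $|\sigma(\Gamma)|\le b_i^{100}L_i$, and $\sigma(\Gamma)=0$ unless $\operatorname{diam}\Gamma\le L_{i+1}/20$;
- $\mathcal E_i(U',s+\sigma(\Gamma))$ holds for every $i$-cluster $U'\subseteq\Gamma$;
- every $i$-block in $Z_{i+1}(U+s)$ outside the zones of those events is good.

A *copy* of a $j$-template at offset $s$ occurs if $\mathcal E_j(U,s)$ holds for all its $j$-clusters. As a set, the copy is the union of the $0$-clusters in their final shifted positions.

Finally, a patch of a $(j+1)$-block is *rich* if the following holds for every $j$-template $P$, arising from any configuration, and every integer $r\ge\max(\operatorname{diam}P,\,b_jL_j)$. Each lattice square of side $\lceil b_jr\rceil$ in the patch contains a copy of $P$, with its zones. Since $j$-templates and their copies involve only levels up to $j$, the recursion is well founded.

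**LEMMA 5.** *Let $P$ be a $j$-template and $i\le j$.*

*(a) The members of level $i$ are exactly the bad $i$-blocks meeting $P$. The set $P$ lies within $L_i/5$ of $S_i$, and $S_i$ consists of the cores of these members and the markers of higher members.*

*(b) $P$ and all its copies are $j$-closed in their respective configurations.*

*(c) Up to translation, there are at most $\exp(b_j^{1/4})$ $j$-templates.*

**LEMMA 6.** *If $B$ is an $i$-block contained in a node $Q$, then*
$$\mathbb P(B\text{ is bad}\mid\text{state of }Q)\le8e^{V(Q)-10\ell_i}.$$

## 4. CONCLUSION

Above a universal distortion bound, independent Poisson feature sets admit a perfect match. In this model the existence of such a match is then no evidence that the sets are related. Any evidence must come from further restrictions, such as descriptors or a fixed mesh.

The result has three limitations. Our upper bound on $K_c$ is enormous, and we do not know whether the value $K=3$ used by Lipman et al. [2014] lies above or below the threshold. Our deformations need not be affine on the Delaunay triangles of the features. Finally, the finite statement is proved only on the torus and for powers of four.

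## APPENDIX

We first derive Theorem 1 from Theorem 2, then prove Theorem 2, and then prove the lemmas. The proof of Theorem 2 also gives the following supplement.

**(S)** In the model of Section 3.1, for large $m$, with probability at least $1/2$ the map can be chosen to fix the origin.

**PROOF. (Theorem 1)** By scaling, assume that both intensities are $M$. Solvability of (1) is measurable by (Q1), and is invariant under simultaneous translations. By ergodicity it has probability $0$ or $1$. It is monotone in $K$, so a threshold $K_c\in[1,\infty]$ exists.

*Part (i): $K_c<\infty$.* Lift the torus samples to the plane. On the disc $B(0,2^{m/2})$, their total variation distance from independent Poisson processes tends to zero. Couple them with $X,Y$ accordingly.

By (S), with probability at least $1/2$ the following holds for infinitely many $m$. The lifted samples agree with $X,Y$ on that disc, and a $K$-quasiconformal $f_m$ with $f_m(0)=0$ maps one onto the other.

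The numbers $|f_m(1)|$ stay away from $0$ and $\infty$. Otherwise, by (Q1), $f_m$ or $f_m^{-1}$ would send a fixed point of one process to points of the other arbitrarily close to $0$. So a subsequence converges locally uniformly, together with its inverses, to a $K$-quasiconformal $\Phi$. Since $X$ and $Y$ are discrete, $\Phi(X)=Y$.

*Part (ii): $K_c>1$.* Call a square of a grid of side $t$ open if it contains a unit disc whose center is its only point of $X$. For large $t$ the open squares percolate. Thus $X$ contains a sequence $x_1,x_2,\dots$ with $|x_{i+1}-x_i|\le3t$, whose unit discs are disjoint and contain no other points. Condition on $X$ and fix such a sequence.

Suppose that $\Phi(X)=Y$ with $K\le2$. Put $y_i=\Phi(x_i)$ and $d_i=|y_i-y_{i-1}|$. By (Q1) there is $\eta=\eta(t)>0$ such that the discs $B(y_{i+1},\eta d_i)$ are disjoint and contain no other points of $Y$. If $K$ is close enough to $1$, (Q1) also gives

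$$\Big|y_{i+1}-y_i-(y_i-y_{i-1})\frac{x_{i+1}-x_i}{x_i-x_{i-1}}\Big|\le\eta d_i.$$

By the Mecke formula, the expected number of sequences $y_1,\dots,y_N$ in $Y$ with these properties, and with $y_1,y_2$ in a fixed disc, is at most a constant times

$$\Big(\sup_{d>0}M\pi\eta^2d^2e^{-M\pi\eta^2d^2}\Big)^{N-2}=e^{-(N-2)}.$$

Hence almost surely no infinite sequence exists. □

**PROOF. (Theorem 2)** It suffices to match $X^*$ with $Y^*$.

*Part (i): area-preserving maps.* Let $G$ be a smooth function on the torus with $\|D^2G\|\le1/100$, and put $v=\nabla^\perp G$. Define $\varphi$ by

$$\varphi(z-v(z))=z+v(z).$$

The maps $z\mapsto z\pm v(z)$ are $1.02$-bi-Lipschitz. They have the same Jacobian, because $\operatorname{tr}Dv=0$, so $\varphi$ preserves area. We call $z$ the *position* of $z-v(z)$ on the $X$ side and of $z+v(z)$ on the $Y$ side. Where $v\equiv s/2$, the map $\varphi$ is translation by $s$.

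We use the following *flattening*. If $|\tau-v(z_0)|\le t$, we can change $G$ inside $B(z_0,\sqrt b\,t)$ so that $v\equiv\tau$ on $B(z_0,t)$, while $\|D^2G\|$ grows by at most $C/\log b$.

Indeed, let $G_0$ be affine with $G_0(z_0)=G(z_0)$ and $\nabla^\perp G_0=\tau$. Replace $G$ by $G_0+\chi(G-G_0)$. Here $\chi$ rises from $0$ to $1$ across the annulus, and its derivatives of order $d=1,2$ are at most $C|z-z_0|^{-d}/\log b$.

*Part (ii): the invariant.* At stage $j$ we maintain $G$ and sets of *pinned* cells $P_X$ and $P_Y=\varphi(P_X)$ with these properties.

1. $P_X$ is a disjoint union of pieces $U$. Within distance $20$ of each piece, $\varphi$ is a translation by some $s\in\mathbb Z^2$. A map of bounded distortion, equal to this translation outside $U$, takes $X^*\cap U$ onto $Y^*\cap(U+s)$.
2. On each side, the pinned set is $j$-closed and settles every bad $j$-block. The neighbors of a pinned bad cell are pinned.
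3. $\|D^2G\|\le1/200+\sum_{i\ge j}C/\log b_i$, which is at most $1/100$ for large $\ell_0$.

Choose $J$ with $L_{J+1}\le2^m<L_{J+2}$. By Lemma 6, a bad $J$-block exists with probability at most $16(L_{J+2}/L_J)^2e^{-10\ell_J}$, which tends to zero. If there is none, we start at stage $J$ with $G=0$ and nothing pinned.

For (S), we require in addition that for each $i<J$ no bad $i$-block lies within $L_{i+1}$ of the origin. By Lemma 6 all this has probability at least $1/2$. We may then start by pinning a cell at the origin to itself with the identity map.

*Part (iii): from stage $j+1$ to stage $j$.* Write $b=b_j$. Call a bad $j$-block, on either side, *pending* if it is not settled. By property 2, a pending block is more than $L_{j+1}/100$ from the pins, and its parent is good. It is therefore light. Also, every poor patch of a $(j+1)$-block lies within $L_{j+1}/3000$ of the pins.

A set of positions of diameter $L_{j+1}/2$ contains the centers of at most four pending blocks from each side. So each component of these positions at threshold $L_{j+1}/100$ has at most eight points and at most $28$ mutual distances. For each component, choose $r=b^{1+4a}L_j$ with $0\le a\le28$ so that none of its distances lies in $(r,rb^4]$. The component splits into groups of diameter at most $r$, separated by more than $rb^4$.

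Fix a group and a position $z_0$ in it. Its $X$-blocks and its $Y$-blocks are the seeds of $j$-templates $P$ and $\tilde P$, of diameter at most $2r$. One of the two may be absent.

First we separate them. Choose $s_0\in\mathbb Z^2$ with $|s_0-2v(z_0)|$ within $1$ of $rb^2$, and flatten with $\tau=s_0/2$ and $t=10rb^2$. The positions of $P$ and $\tilde P$ are now at least $rb^2/2$ apart.

All nearby patches are rich, so $Y^*$ contains a copy of $P$ at an offset $s$ with $|s-s_0|\le20rb$. Flatten at the position of $P$, with $\tau=s/2$ and $t=100rb$.

Next we realize the shifts of the copy, for $i=j-1,\dots,0$ in turn. For each shifted component $\Gamma$, take the affine function with $\nabla^\perp=\sigma(\Gamma)/2$ that vanishes at a point of the current position of $\Gamma$. Multiply it by a cutoff equal to $1$ within $L_{i+1}/1000$ of that position and to $0$ beyond $L_{i+1}/300$, and add the product to $G$.

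At each level these terms have disjoint supports and Hessians at most $Cb_i^{-100}$. They are added where $G$ was affine, so the resulting Hessian there is at most $1/200$.

Treat $\tilde P$ in the same way, with the sides exchanged. Pin both templates and both copies. All changes take place within $rb^3$ of $z_0$, so they affect neither other groups nor earlier pins. Each position undergoes at most two flattenings. By Lemma 5(b), the invariant holds at stage $j$.

*Part (iv): the remaining points.* At stage $0$ all unpinned cells are regular. On each piece, replace $\varphi$ by the map from property 1.

The matrix $|\varphi(q)\cap q'|$, indexed by the unpinned cells of the two sides, is doubly stochastic. By Hall's theorem there is a bijection $q\mapsto q'$ with positive entries. It pairs the image of each grid point of $q$ with the corresponding grid point of $q'$, at distance at most $3$. Within distance $15$ of the pins, paired points already coincide. So (M2) completes the matching with bounded distortion and does not disturb the pinned cells. □

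To prove Lemma 6 we need lower bounds on the probability of a copy. For a member $B$ of level $i$ and an $i$-cluster $U$, put

$$x(B)=h(B)-(1-\alpha)\ell_i,\qquad \operatorname{cost}_i(U)=\gamma\Big(\sum_Bx(B)+A\ell_i\,y_i(U)\Big).$$

The sum runs over the members of level $i$ meeting $U$. The number $y_i(U)$ counts, with multiplicity, the markers in $U$ that belong to members of level greater than $i$.

Lemma 8 below associates certain dyadic squares, called *tiles*, with each $0$-cluster and offset. The *frame* of $(U,s)$ consists of the tiles of side greater than $L_i$ belonging to the $0$-clusters of $U$ at offset $s$, and the $i$-blocks of $Z_i(U+s)$ outside those tiles.

**LEMMA 7.** *Given the states of its frame, all of them quiet, $\mathcal E_i(U,s)$ has probability at least $e^{-\operatorname{cost}_i(U)}$.*

**PROOF. (Lemmas 6 and 7)** Put $\beta_0=20$ and $\beta_{i+1}=(1-b_i^{-1/8})\beta_i$, so that $\beta_i\ge10$. Together with Lemma 7 we prove, for $i$-blocks $B$ and patches $\Pi$ of $(i+1)$-blocks,

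$$\mathbb E\big[e^{\beta_ih(B)}\mid\text{state}\big]\le4e^{V(B)},\tag{6}$$

$$\mathbb P(\Pi\text{ is poor}\mid\text{state})\le\exp\big(V(\Pi)-b_i^{1/4}\big).\tag{7}$$

Lemma 6 at level $i$ follows from (6) and (3). At level $0$, (6) is Lemma 3(b), and Lemma 7 follows from Lemma 8 because $W\ge2\ell_0$.

Assume (6) and Lemma 7 at level $i$, and write $b=b_i$.

*Part (i): (7) at level $i$.* We may assume $V(\Pi)\le b^{1/4}$, which is less than $WL_i^2$. Fix an $i$-template and a square as in the definition of richness. The square has room for at least $b$ offsets with disjoint zones.

Reveal the splits down to their frames. By Lemma 3(c) and (4), all are normal except with probability $e^{-b}$. In that case at most $b^{1/4}$ offsets have a frame node that is not quiet.

Each seed has $x\le3\alpha\ell_i$. By Lemma 7 and (4), each remaining offset therefore gives a copy with probability at least $b^{-1/2}$, independently. The failure probability is at most $e^{-b}+e^{-\sqrt b/2}$. A union bound over the templates, using Lemma 5(c), and over at most $L_{i+1}^3\le e^{9\ell_i}$ squares proves (7).

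*Part (ii): (6) at level $i+1$.* Let $S$ be the sum in (5). Given its state, a sub-block $B'$ contributes to $\mathbb E\,e^{\beta_iS}$ a factor of at most $(1+4e^{-10\alpha\ell_i})e^{V(B')}$. There are at most $4^{\alpha\ell_i+1}$ sub-blocks. Lemma 3(a) and (4) then give $\mathbb E\,e^{\beta_iS}\le2e^{V(B)}$.

By (7) and (3), $\mathbb P(d(B)>0)\le2^{29}\exp(V(B)-b^{1/4})$. Hölder's inequality yields

$$\mathbb E\big[e^{\beta_{i+1}S};\,d(B)>0\big]\le4\exp\big(V(B)-b^{1/8}\big).$$

The last term of (5) is at most $2^{28}(A+2)\ell_{i+1}$, which is negligible compared with $b^{1/8}$. This proves (6).

*Part (iii): the budget at level $i+1$.* Let $U$ be an $(i+1)$-cluster. All members mentioned below meet $U$. Let $\kappa(B)$ be the number of bad sub-blocks of $B$, and put

$$N_1=\#\{\text{members of level }i+1\},\qquad N_2=\sum_{\text{these }B}(\kappa(B)-1)_+,\qquad N_3=y_i(U).$$

For a member $B'$ of level $i$ put $x^-(B')=(x(B')-3\alpha\ell_i)_+$. This vanishes if the parent of $B'$ is good. Every member $B$ of level $i+1$ satisfies

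$$x(B)\ge\sum_{B'\subset B}x^-(B')+\alpha\ell_i+\tfrac12(\kappa-1)_+\ell_i+A\ell_{i+1}d(B).$$

Indeed, (5) gives

$$x(B)\ge\sum x(B')+\big(\kappa(1-2\alpha)-1\big)\ell_i+(A+2)\ell_{i+1}d(B).$$

This suffices unless $\kappa=1$ and $d(B)=0$. In that case we combine it with $x(B)>\alpha\ell_i$. Summing over $B$, we obtain

$$\operatorname{cost}_{i+1}(U)/\gamma\ \ge\ \sum x^-(B')+\alpha\ell_iN_1+\tfrac12\ell_iN_2+A(1+\alpha)\ell_iN_3.\tag{8}$$

*Part (iv): components that can be shifted.* The *obstacles* in $U$ are:

- the markers counted by $N_3$;
- the members of level $i+1$ with $\kappa\ge2$;
- the halos of stopped nodes that strictly contain an $i$-block.

Suppose that such a stopped node contains $q\ge2$ blocks of level $i$. Its halo has diameter at most $\sqrt q\,L_{i+1}$. Those blocks are members and come at least two to a parent, so the numbers $q$ sum to at most $2N_2$.

Thus at most $C(N_2+N_3)$ blocks of level $i+1$ lie within $2L_{i+1}$ of an obstacle. Call a member of level $i$ *blocked* if it lies within that distance. There are at most $A_0(N_2+N_3)$ blocked members, where $A_0$ is absolute. We take $A\ge3A_0+1$.

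Let $B'$ be unblocked. By Lemma 5(a), each cell of $P$ within $L_{i+1}$ of $B'$ is within $5\Lambda L_i$ of a member of level $i$, and that member is the only bad sub-block of its parent. A disc of radius $L_{i+1}/4$ meets at most four parents.

Consequently, the component $\Gamma$ at threshold $L_{i+1}/100$ that meets $B'$ has at most four members of level $i$ and no obstacles. It is covered by four sets of diameter $12\Lambda L_i$, and $\operatorname{diam}\Gamma\le L_{i+1}/20$. Call such components *free*.

Among the permitted horizontal shifts by multiples of $100\Lambda L_i$, each gives zones for $\Gamma$ that overlap those of at most $16$ others. We can therefore choose $\lceil b\rceil$ *candidate* shifts with disjoint zones. Components that are not free receive shift zero.

*Part (v): Lemma 7 at level $i+1$.* By Lemma 5(a), the zone of $U+s$ has $N\le C\Lambda^2(N_1+N_3)$ blocks. Here we use that the halo of a stopped node containing $q$ members of level $i+1$ meets at most $C\Lambda^2q$ such blocks.

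Reveal the splits down to the following disjoint nodes: the far patches, the level-$i$ frames of all candidates and of all unshifted $i$-clusters, and the remaining $i$-blocks. This refines the given frame. Indeed, a tile of side greater than $L_{i+1}$ comes from a $0$-cluster containing an obstacle, and that cluster is not shifted.

With probability at least $2^{-N}$ all these splits are normal, and then all the listed nodes are quiet. By (7) and Lemma 6, with conditional probability at least $e^{-CN}$ the far patches are rich, the $i$-blocks in them are good, and the remaining $i$-blocks are good. The unshifted clusters are covered by the induction hypothesis.

For a free $\Gamma$, let $E_a$ be the event that candidate $a$ succeeds for all $i$-clusters of $\Gamma$. Let $G_a$ be the event that all $i$-blocks in its zones are good. The pairs $(E_a,G_a)$ are independent, and $\sum_a\mathbb P(G_a^c)\le1/2$ by Lemma 6. Separating the cases in which none or exactly one of the $G_a$ fails, we get

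$$\begin{aligned}\mathbb P\big(\exists a:\ E_a\text{ and all }G_{a'},\,a'\ne a\big)&\ge\tfrac12\big(1-e^{-\sum\mathbb P(E_a\cap G_a)}\big)+\tfrac12\sum\mathbb P(E_a\setminus G_a)\\&\ge\tfrac14\min\Big(1,\sum\mathbb P(E_a)\Big).\end{aligned}$$

By the induction hypothesis and (4), this is at least $\frac14\exp(-\gamma\sum_\Gamma x^-)$.

There are at most $N$ free components, and all these requirements concern disjoint nodes. Since $CN\le\gamma\alpha\ell_i(N_1+N_3)$, multiplication gives

$$-\tfrac1\gamma\log\mathbb P(\mathcal E_{i+1})\le\sum x^-+3\alpha\ell_iA_0(N_2+N_3)+A\ell_iN_3+\alpha\ell_i(N_1+N_3).$$

By the choice of $A$ and $\alpha$, this is at most the right side of (8). □

**LEMMA 8.** *There is a constant $K_1$, depending only on the parameters, for which the following holds. Let $U$ be a $0$-cluster of a template and $s\in\mathbb Z^2$. There are disjoint dyadic squares in $U+s$, the tiles, with sides greater than $1$ and at most $\Lambda/1000$ times the largest side of a stopped node in $U$. Given the states of the tiles and of the other cells of $Z_0(U+s)$, all of them quiet,*

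$$\mathbb P(\mathcal E_0(U,s))\ge\exp\big(-\gamma w(U)/2-121\,y_0(U)\big).$$

**PROOF.** Translate the template so that $s=0$. Dyadic squares now refer to the grid of $Y$. By (M1) we may use the unrounded content. If $U$ contains no stopped node, there are no tiles and only the good cells in Part (iv) are needed.

*Part (i): tiles.* Let $\mathcal N$ be the union of the stopped nodes $Q$ in $U$, and set

$$\rho(x)=\max\Big(1,\ \max_Q\big(\operatorname{side}Q-\operatorname{dist}(x,Q)/\Lambda\big)\Big).$$

This function is $1/\Lambda$-Lipschitz. For $x\in\mathcal N$, the disc $B(x,\Lambda\rho(x))$ lies inside a halo, with a margin of $\Lambda$.

The maximal dyadic squares $R$ with $\operatorname{side}R\le10^{-3}\Lambda\min_R\rho$ have sides comparable to $\Lambda\rho$. Touching ones differ in side by a factor of at most $2$. The tiles are those that meet some $B(x,\Lambda\rho(x)/10)$ with $x\in\mathcal N$. Their union $T$ satisfies $|T|\le C\Lambda^2w(U)/W$.

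Give each point a *home cell*, with $M$ points per cell, by distributing the points of each stopped node among its cells. Every point is within $C\rho$ of its home.

*Part (ii): spreading.* Measure energy in units of $1/\sqrt M$. Any two points $p,q$ are at distance at least $\frac12\min(d_p,d_q)$, where we take $d=1/\sqrt M$ for grid points. A point is the nearest neighbor of at most six others. There are at most eight non-regular good cells per bad cell, each with $H\le1000W$. Hence the total energy is at most $Cw(U)$, and it is carried within distance $3$ of $\mathcal N$.

Cover $\bigcup_{x\in\mathcal N}B(x,\Lambda\rho(x)/20)$ by discs $D=B(y,\rho(y))$ centered in that set, with the discs $\frac14D$ disjoint. They can be colored with an absolute number $a_0$ of colors so that the discs $200D$ of each color are disjoint.

Let $E$ be the total energy. The discs with $e(200D)>2a_0e(D)$ have $\sum e(D)\le E/2$. Among the others, one color has $\sum e(D)\ge E/(2a_0)$. Apply Lemma 4 to those discs of this color that have positive energy. Repeat this for $t$ rounds.

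In each round, points move by at most $C\rho$ and the affected region grows by at most $C\rho$. Take $\Lambda$ large in terms of $t$. Then the affected region stays within $C(t)\rho$ of $\mathcal N$, and every point stays within $C(t)\rho$ of home. So Lemma 4 applies throughout, with $\mu=\mu(t)$. Because $c_1$ does not depend on $\mu$, the final energy is at most

$$(1-c)^tCw(U)+C(t)M|T|.$$

We fix an absolute $t$ that makes the first term at most $\gamma w(U)/8$.

*Part (iii): restoring the counts.* Reveal the edge point $z_R$ that $Y$ assigns to each tile $R$. With probability at least $c$ per tile, it is at least $\operatorname{side}R/100$ from all tile corners and at least $1/4$ from $\mathbb Z^2$. Assume this. Since each cut carries only one edge point, the points $z_R$ are then $c\Lambda\rho$-separated.

If $z_R\notin\partial T$, drag a point from within distance $C\rho$ onto $z_R$, by a $2$-bi-Lipschitz map supported in a disc of radius $C\rho$. Reserve that point for $R$. If $z_R\in\partial T$, the nearby cells are undisturbed, and we reserve the nearest grid point of $R$.

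Every point is still within $C\rho$ of home. A point that is not counted in its home tile is therefore within $C\rho$ of a tile boundary. It can be routed back across at most two segments shared by tiles. So to give each tile $R$ exactly $n_R$ points, it suffices to move a prescribed net number of points across each shared segment. For a segment of length $l$ this number is at most $CM\rho l\le CMl^2/\Lambda$.

On each shared segment choose a disc of radius $l/20$, centered on the segment and away from its ends and from any reserved point. Inside the disc, flow perpendicularly to the segment along a smooth bump field. The points are equidistributed at scale $C\rho$. A flow with an absolute bi-Lipschitz constant can therefore carry $cMl^2$ of them across, in either direction. After an arbitrarily small perturbation they cross one at a time. For large $\Lambda$ we can thus stop at the prescribed number.

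The discs are disjoint. Each tile now has its reserved point and $n_R-1$ other interior points. The energy has grown by at most $CM|T|$.

*Part (iv): the probability.* Let $t_p$ be the smaller of $1/\sqrt M$ and the current nearest-neighbor distance of $p$. Require the $n_R-1$ uniform points of $Y$ in $R$ to fall one into each disc $B(p,t_p/5)$, where $p$ ranges over the unreserved points of $R$. At least a quarter of each disc lies in $R$. The probability is therefore at least

$$(n_R-1)!\prod_p\frac{\pi t_p^2}{100|R|}\ge\exp\Big(-Cn_R-2\sum_pe(p)\Big).$$

Require also that all cells of the zone outside $T$ are good. By Lemma 3(b) each is good with probability at least $1/2$, and there are at most $C\Lambda^2w(U)/W+121y_0(U)$ of them. For $W\ge CM\Lambda^2/\gamma$, the product of all these probabilities satisfies the stated bound.

On this event, (M1) moves the unreserved points onto those of $Y$, and (M2) moves the points reserved along $\partial T$ onto the corresponding edge points, pushed inward. The result is $Y$ with its splitting halted at the tiles, and tidied on $\partial T$ and outside $T$. On $U$ it differs from $Y^*$ by a map of bounded distortion supported within distance $3$ of $T$.

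We have composed boundedly many maps of bounded distortion, all supported in $U$. This defines $K_1$. □

**PROOF. (Lemma 5)** *(a)* We show by descending induction that every bad $i$-block within $3L_i+L_i/5$ of $S_i$ is a member. For $i=j$ this is the isolation of the seeds.

Assume it at level $i+1$. A bad $i$-block within $L_{i+1}$ of $S_{i+1}$ then either has a good parent or already has its core in $S_{i+1}$. Bad blocks with good parents have distinct parents. Five consecutive blocks of a chain meet at most four parents, so a chain extends at most four blocks beyond $S_{i+1}$.

The new cores thus belong to light blocks, and $S_i$ lies within $L_{i+1}/10$ of $S_{i+1}$. A bad $i$-block within $L_{i+1}/90$ of $S_i$ is within $L_{i+1}/50$ of $S_{i+1}$ or of a chain block, so it is a member. This completes the induction. Summing the increments puts $P$ within $L_i/5$ of $S_i$. The description of $S_i$ follows from the recursive definition of cores.

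*(b)* By the proof of (a), every bad block that is settled by $P$ is a member, and so is every bad $i$-block within $L_{i+1}/100$ of $P$ for $i<j$. The bad sub-blocks and poor patches of a member meet its core. Hence $P$ is $j$-closed.

In a copy, the shifts below level $i$ add up to much less than the side of a patch of an $i$-block. Consider a block of a level-$i$ zone, with $i\ge1$, at distance more than $2L_i$ from its cluster. It has no bad sub-block and no poor patch, so it is good. All bad blocks and poor patches of the zones are therefore settled. Every bad block or poor patch mentioned in the definition of closedness lies in such a zone, by the definition of $\mathcal E_{i+1}$.

*(c)* By (5), the loads of the bad sub-blocks of a block sum to at most $(1-\alpha)^{-1}$ times its load. So the blocks used to build the core of a light $i$-block have total load at most $2\ell_i(1-\alpha)^{-i}\le\ell_i^3$ at each level. A halo has at most $w(Q)$ cells, and so the core has at most $\ell_i^4$ cells.

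Step $i$ adds at most $4|S_{i+1}|$ such cores. Hence

$$|P|+w(P)\le N_*:=(9\ell_j^4)^{j+1}=\exp\big(O_\alpha(\log^2\ell_j)\big).$$

The content is the standard grid unless $w(P)\ge W\ge M$. The cells and the rounded content can therefore be chosen in at most $\exp(C\ell_jN_*^3)$ ways. This is at most $\exp(b_j^{1/4})$ for large $\ell_0$. □

**PROOF. (Lemma 4)** Let $T$ be large in terms of $a$, and put $K=e^{T/2}$. In this proof $C'$ may depend on $a$ and $\mu$.

For each point $p\in200D$ choose a location $p'$ with $|p-p'|=t_p$. For a family $f_\lambda$ as in (Q2), with $\nu$ supported in $2D$, put

$$\Delta_p(\lambda)=|f_\lambda(p)-f_\lambda(p')|,\qquad u(\lambda)=\sum_{p\in200D}\log\frac1{\Delta_p(\lambda)}.$$

The function $u$ is harmonic, and $u(0)=e(200D)$. Set $\lambda_0=(K-1)/(K+1)$ and $\lambda_1=(1+\lambda_0)/2$. The discs $B(p,t_p/2)$ are disjoint, so (Q1) and (Q2) give

$$\sum_p\Delta_p(\lambda)^2\le C'r^2\qquad(|\lambda|\le\lambda_1).\tag{9}$$

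*Part (i): nested annuli.* For $m\ge1$, let $\Omega_m$ be the union of the open discs in which the points belonging to $D$ have density greater than $\mu e^{Tm}$. Then $\Omega_m\subset2D$.

Let $g(p)$ be the number of $m\ge1$ with $\pi\mu e^{T(m+1)}t_p^2<1$. For $p\in D$ and $m\le g(p)$ we have $B(p,t_p)\subset\Omega_{m+1}$. Also $g(p)\ge2e(p)/T-C'$.

A disc $B=B(x,\operatorname{dist}(x,\partial\Omega_m)/10)$ with $x\in\Omega_m$ satisfies

$$|\Omega_{m+1}\cap2B|\le Ce^{-T}|B|.\tag{10}$$

Indeed, a disc defining $\Omega_{m+1}$ that meets $2B$ is smaller than $B$. Otherwise its $14$-fold dilate would be a defining disc of $\Omega_m$ reaching outside $\Omega_m$. So it lies in $11B$, which has density at most $\mu e^{Tm}$. The Vitali covering lemma now gives (10).

Take a Whitney cover of $\Omega_m$ by discs $\frac12B$ of this form. Color it with an absolute number of colors so that the discs $2B$ of each color are disjoint. Keep a color whose discs $\frac12B$ capture a fraction $c$ of the points with $g(p)\ge m$. Let $I(p)\subseteq\{1,\dots,g(p)\}$ be the set of generations that capture $p$. Then $\sum\#I(p)\ge c\sum g(p)$.

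By (10), if $B$ captures $p$ in generation $m$, then $B$ contains every disc in $\Omega_{m+1}$ that contains $p$. So the annuli $2B\setminus B$ around $p$ are nested and surround $B(p,t_p)$.

*Part (ii): compression.* On each kept annulus, with center $x$, let $\lambda_0\nu$ be the Beltrami coefficient of $(z-x)|z-x|^{K-1}$. Later generations override earlier ones, and $\nu=0$ elsewhere. Write $f=f_{\lambda_0}$.

Transporting $\log_2|z-x|$ by $f$ multiplies its Dirichlet integral by $1/K$ where the coefficient is not overridden, and by at most $K$ elsewhere. By (10), the capacity of $f(2B\setminus B)$ is at most $C(K^{-1}+Ke^{-T})\le C/K$.

Carleman's inequality [1918] states that the ratio of the areas enclosed by the inner and outer boundaries of a ring is at most $\exp(-4\pi/\text{capacity})$. Thus $|f(B)|\le e^{-cK}|f(2B)|$.

For a fixed set $I$, iteration shows that the images of the discs $B(p,t_p/2)$ with $I(p)=I$ have total area at most $4\pi r^2e^{-cK\#I}$. There are $2^g$ subsets of $\{1,\dots,g\}$, so

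$$\sum_{p\in D}\Delta_p(\lambda_0)^2\,e^{cK\#I(p)}\,4^{-g(p)}\le C'r^2.$$

Apply $\log x\le x$ to each term, and use (9) for the points outside $D$. This gives

$$u(\lambda_0)\ge(cK-1)\frac2T\,e(D)-C'r^2\ge2a\,e(D)-C'r^2.$$

*Part (iii): reversal.* Let $\lambda$ minimize $u$ on $|\lambda|\le\lambda_1$. Harnack's inequality for $u-u(\lambda)$ gives

$$u(0)-u(\lambda)\ge c(a)\big(u(\lambda_0)-u(0)\big)\ge c_1e(D)-C'r^2.$$

Interpolate from $f_\lambda$ to the identity across $100D\setminus50D$. By (Q2), this amounts to composing $f_\lambda$ with a $2$-bi-Lipschitz map.

Every other point is at least as far from $p$ as $p'$ is. By (Q1), the new energy of $p\in200D$ is therefore at most $\log(1/\Delta_p)+\Delta_p^2+C'$. The energies outside $200D$ do not change. Summing and using (9) completes the proof. □

**PROOF. (Lemma 3)** Call $\delta_S$ *large* if $|\delta_S|>n_S^{-1/4}$.

*Part (i): restarts require large splits.* We claim that, for any assignment of the numbers $\delta_S$, the restarts following a restart $R$ have total area at most

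$$C\sum_S\delta_S^2|S|.\tag{11}$$

The sum runs over the nodes $S\subseteq R$ with $\delta_S$ large that are not contained in those restarts.

This is immediate for the children of nodes with $|\delta|>c_0$. Remove those children, and everything strictly below the other restarts. On each node $S$ of the remaining tree, $\|Dg_{R,S}-I\|\le1/5$.

Let $S'=g_{R,S}(S)$ and $F_S=g_{R,S}^{-1}$, and let $a(S)$ be the mean of $DF_S$ over $S'$. Passing to the children changes $F_S$ by a Lipschitz function that vanishes on $\partial S'$. Hence $a$ is a martingale with respect to area.

The matrix $DF_S$ is a product with one factor for each strict ancestor $Q\subseteq R$ of $S$, and all products of consecutive factors are bounded. The factor of $Q$ is the inverse of $D\psi_Q$, evaluated on a set of diameter at most $C|S|^{1/2}$ and area comparable to $|S|$. At a given depth these sets are disjoint.

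Let $\theta(Q,S)$ be the smaller of $1$ and $|S|^{1/2}$ divided by the distance of that set from the arcs $\Sigma$ of $Q$. Telescoping and (2) give

$$\operatorname{osc}_{S'}DF_S\le C\sum_Q|\delta_Q|\,\theta(Q,S),\qquad\sum_{S\text{ at depth }d\text{ below }Q}\theta(Q,S)^2|S|\le C2^{-d/2}|Q|.$$

Add the term $C|\delta_S|$ to the first bound when $S$ is not a leaf of the remaining tree. It then also bounds the martingale increments at $S$. Write it as $\xi_S+\zeta_S$, where $\zeta_S$ collects the large $\delta$'s.

Along any branch,

$$\sum\xi_S\le C\sum_d(d+1)(M2^d)^{-1/4}\le1/200.$$

Cauchy–Schwarz with weights $(d+1)^2$ bounds $\sum\zeta_S^2|S|$ by (11).

Keep the increments at the nodes with $\zeta_S>\xi_S$. They form a martingale whose squared $L^2$ norm is also bounded by (11). The discarded increments sum to at most $1/100$ on every branch.

At a remaining restart $S$ we have $\|a(S)-I\|+\xi_S+\zeta_S\ge1/12$. So either $\zeta_S$ or the kept martingale has size at least $1/50$ there. Chebyshev's inequality proves the claim.

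*Part (ii): a moment bound.* If no strict ancestor of $Q$ is stopped, then

$$\mathbb E\,e^{H(Q)/14}\le e^{Cn_Q}.\tag{12}$$

To see this, expose the interior points in order. Let $d'_p$ be the distance from $p$ to $\partial Q$ and the earlier points. A point is the nearest neighbor of at most six others, so $H(Q)$ is at most seven times the same sum formed with the $d'_p$. Conditionally on the past, $\mathbb P(\sqrt M d'_p\le t)\le Ct$ for $t\le1$. The edge point satisfies the same bound, and (12) follows.

*Part (iii): the function $V$.* If a strict ancestor of $Q$ is stopped, put $V(Q)=20w(Q)$. Otherwise put

$$V(Q)=\sup\Big[40W\cdot\big(\text{area of the generation-}k\text{ restarts in }Q\big)-\tfrac18\sum_{S\subseteq Q,\ \delta_S\text{ large}}n_S\delta_S^2\Big],$$

where the supremum runs over all assignments of $\delta_S$ for $S\subseteq Q$. Taking all $\delta_S=0$ shows that $V\ge0$.

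The area of the generation-$k$ restarts is at most $1/k$ times the total area of generations $1,\dots,k$. Summing (11) over all restarts therefore gives $V(\text{root})=0$ for large $k$.

Below a stopped node, (a) and (b) are trivial. At a generation-$k$ restart, $V(Q)=40W|Q|$, and they follow from (12) because $W\ge CM$. The hypothesis of (c) excludes both cases.

For any other cell, $V=0$ and

$$\mathbb E\,e^{20w}\le1+e^{-20W}\,\mathbb E\,e^{3H/50}\le2.$$

For any other node, consider first the event $1-\delta_Q^2\le e^{-k}$. By Cauchy–Schwarz, (12) and the density bound for $\delta_Q$, it contributes at most $e^{-n_Q}$ to (a) once $k$ is large in terms of $W$. Off this event, the definition of $V$ gives

$$V(Q')+V(Q'')\le V(Q)+\tfrac18n_Q\delta_Q^2\,\mathbf 1[\delta_Q\text{ large}].$$

The density bound also gives $\mathbb E[e^{n_Q\delta_Q^2/8};\ \delta_Q\text{ large}]\le e^{-c\sqrt{n_Q}}$. This proves (a) and (c). □
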